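# EXACT ALMOST SURE RATES AND A CRITERION FOR GAUSSIAN FLUCTUATIONS IN THE KACZMARZ ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Powell found the exact almost sure rate of the Kaczmarz algorithm, with a central limit theorem and a law of the iterated logarithm, when the measurement directions are uniform on $\mathbb S^{d-1}$. We treat every i.i.d. sequence of directions whose law does not split between two orthogonal subspaces. Unless the algorithm stops at the solution, its rate is determined by $\mathbb E\log\xi$, where $\xi$ is the stationary one-step contraction factor. The logarithm of the error satisfies the central limit theorem at scale $\sqrt n$ if and only if $\mathbb E(\log\xi)^2<\infty$. In that case the variance is positive and the law of the iterated logarithm holds. The condition is satisfied by every irreducible nonterminating finite system with algebraic coefficients, but it fails for certain $4\times3$ real systems.

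*Key words and phrases.* Kaczmarz algorithm, almost sure convergence, central limit theorem, products of singular random matrices.

## 1. Introduction

The Kaczmarz algorithm [19] recovers a vector $x\in\mathbb R^d$ from measurements $y_n=\langle x,\varphi_n\rangle$ by enforcing one equation at a time. From an initial estimate $x_0$ it computes

$$\forall\, n\ge1,\qquad x_n=x_{n-1}+\frac{y_n-\langle\varphi_n,x_{n-1}\rangle}{\|\varphi_n\|^2}\,\varphi_n. \tag{1.1}$$

Strohmer and Vershynin [23] proved exponential decay of the mean squared error when the $\varphi_n$ are sampled from the rows of a matrix. Individual runs can converge faster than this average suggests. For independent uniform directions $u_n=\varphi_n/\|\varphi_n\|$, Chen and Powell [8, Theorem 5.3] computed a constant $R$ with

$$\lim_{n\to\infty}\|x-x_n\|^{2/n}=R^{-1},\qquad\text{almost surely.} \tag{1.2}$$

They also proved a central limit theorem and a law of the iterated logarithm for $\log\|x-x_n\|^2$. Their proof uses rotation invariance to make the successive contraction factors independent. For other i.i.d. directions they obtained the upper bound [8, Theorem 6.3]

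$$\limsup_{n\to\infty}\|x-x_n\|^{2/n}\le\rho:=\sup_{\|w\|=1}\exp\mathbb E\log\big(1-\langle w,u_1\rangle^2\big). \tag{1.3}$$

Bounds of this type for subspace measurements appear in [9], and concentration inequalities in [2]. Agaskar, Wang and Lu [1] computed the mean squared error for finite systems and gave an approximation of the typical error exponent.

The error in (1.1) is driven by a product of random matrices, whose *norm* has an almost sure growth rate by Furstenberg and Kesten [15]. For invertible matrices there is an extensive theory of fluctuations; see [4, 7], and [3, 21] for recent developments. The Kaczmarz matrices are singular, and much less is known in that setting. Central limit theorems are available for rank-one $2\times2$ matrices [5], which covers the sufficiency part of our criterion when $d=2$, and for almost every finite family of $2\times2$ matrices of mixed rank [12]. The higher dimensional results of [13, 14] assume constant rank or moment bounds that control the kernels. Péneau [20] proved contraction of directions for singular matrices without moment assumptions, but under a strong irreducibility hypothesis. That hypothesis fails for every finite linear system, since after one step the error stays in a finite union of hyperplanes.

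**Overview and main results.** We remove rotation invariance from all three conclusions of [8, Theorem 5.3], in every dimension, and determine exactly when the central limit theorem holds.

Section 2 describes the measurements. Section 3 constructs the stationary law of the error direction. Section 4 shows that the algorithm forgets its initial direction, uniformly and without moment assumptions.

The main result is Theorem 5.3 in Section 5. For every irreducible law and every initial estimate, it gives the exact rate (1.2) and a necessary and sufficient condition for Gaussian fluctuations of order $\sqrt n$. In Section 6, Theorem 6.1 verifies this condition for broad classes of measurements. Theorem 6.2 shows that it can fail even for a finite system.

## 2. Random measurements

Throughout, $d\ge2$, each $\varphi_n$ is almost surely nonzero, and the vectors $u_n=\varphi_n/\|\varphi_n\|$ are independent with common law $\mu$. We write $u,u'$ for further independent samples from $\mu$. Put

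$$P_u=I-uu^T,\qquad P_n=P_{u_n},\qquad A_n=P_n\cdots P_1,\qquad A_0=I.$$

The error $z_n=x-x_n$ equals $A_nz_0$. We often use that $A_n^T=P_1\cdots P_n$ has the same law as $A_n$.

Let $\Gamma$ consist of $I$ and all finite products of the $P_u$ with $u\in\operatorname{supp}\mu$. Thus $\Gamma$ is the union of the supports of the laws of the $A_n$. Matrix norms are operator norms, and $s_1\ge s_2\ge\cdots$ denote singular values.

**Definition 2.1.** The law $\mu$ is *irreducible* if no subspace $\{0\}\ne V\ne\mathbb R^d$ satisfies $\mu(V\cup V^\perp)=1$. It is *terminating* if $\Pr[A_n=0]>0$ for some $n$.

Since $P_uV\subset V$ exactly when $u\in V\cup V^\perp$, irreducibility says that no nontrivial subspace is invariant under almost every $P_u$. A reducible problem decouples into smaller ones; see Corollary 5.4. If $\mu$ is terminating, independence of disjoint blocks shows that almost surely $x_n=x$ for all large $n$.

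We write $[z]$ for the line through $z\ne0$. Lines are represented by unit vectors, whose signs never matter, and the distance between two lines is their angle.

**Definition 2.2.** A probability law $\eta$ on lines is *stationary* if, for $W\sim\eta$ independent of $u$, one has $P_uW\neq0$ almost surely and $[P_uW]\sim\eta$. The associated *contraction factor* is

$$\xi=\|P_uW\|^2=1-\langle W,u\rangle^2. \tag{2.1}$$

**Example 2.3.** If $\mu$ is uniform, then the uniform law is stationary and $\xi$ is the variable used in [8]. If $d=2$ and $\langle u,u'\rangle\ne0$ almost surely, then the law of the line $u^\perp$ is stationary and $\xi$ has the law of $\langle u,u'\rangle^2$.

For $z\ne0$, define the event $\Omega_z=\{A_nz\ne0\text{ for all }n\}$. On this event put

$$X_n(z)=\log\frac{\|A_nz\|^2}{\|A_{n-1}z\|^2}\le0.$$

From here through Theorem 5.3, *$\mu$ is irreducible and nonterminating.* The positive constants $C,c$ may change from line to line.

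## 3. The stationary direction of the error

Call a nonzero subspace $E$ *persistent* if $E=\operatorname{Im}\gamma$ for some $\gamma\in\Gamma$ and, almost surely, every $A_n$ is injective on $E$. In that case Fubini's theorem shows that, for $\mu$-almost every $u$, we have $u\notin E$ and $P_uE$ is persistent.

**Lemma 3.1.** *The law of $\operatorname{Im}A_n$ converges in total variation to a law $\pi$ carried by persistent subspaces of one dimension $r\geq1$. If $E\sim\pi$ is independent of $\{u_n\}$, then $A_nE\sim\pi$.*

*Proof.* The ranges of $P_1\cdots P_n$ decrease, so they eventually equal a nonzero subspace $E_\infty$. Let $\pi$ be its law. This gives the convergence in total variation.

We have $E_\infty=P_1E'_\infty$, where $E'_\infty\sim\pi$ is formed from $u_2,u_3,\dots$. This proves the last assertion. Also $\dim E_\infty\le\dim E'_\infty$, and the two dimensions have the same law. Hence they agree almost surely, and they are constant by ergodicity of the shift. Persistence follows, since $A_nE$ and $E$ both have dimension $r$. □

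**Lemma 3.2.** *A stationary law $\eta$ exists, and there is $\kappa>0$ such that*

$$\forall z\in\mathbb S^{d-1},\qquad\int\langle w,z\rangle^2\,d\eta(w)\ge3\kappa. \tag{3.1}$$

*Proof.* Independently of $\{u_n\}$, take $E\sim\pi$ and a uniform unit vector $w_0\in E$. Put $w_n=[A_nw_0]$. Then

$$\|P_{n+1}w_n\|=\operatorname{dist}(u_{n+1},\mathbb Rw_n)\ge\operatorname{dist}(u_{n+1},A_nE).$$

The last variable is almost surely positive, and its law does not depend on $n$.

Let $\eta$ be a weak limit point of the Cesàro averages of the laws of $w_n$. The portmanteau theorem gives
$$(\eta\otimes\mu)\{\|P_uw\|<t\}\le\Pr[\operatorname{dist}(u,E)<t]\longrightarrow0\qquad(t\to0).$$
So $(w,u)\mapsto[P_uw]$ is defined and continuous almost everywhere. Passing to the limit shows that $\eta$ is stationary.

The span of $\operatorname{supp}\eta$ is invariant under almost every $P_u$, so it is $\mathbb R^d$. This gives (3.1). □

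Fix this $\eta$. For a subspace or a vector $S$, put $h(S)=\eta\{w:w\perp S\}$. Since $[A_n^TW]\sim\eta$,

$$h(S)=\mathbb E\,h(A_nS). \tag{3.2}$$

The next lemma replaces strong irreducibility. It relies on the fact that each $P_u$ changes only one direction. An *algebraic cone* is the common zero set of a family of real homogeneous polynomials.

**Lemma 3.3.** *A $\Gamma$-invariant algebraic cone $\Lambda$ that contains a nonzero vector contains every persistent subspace.*

*Proof.* Let $E=\operatorname{Im}\gamma$ be persistent, and let $\Pi_E$ be the orthogonal projection onto $E$. We first show that $\Pi_E\Lambda\subset\Lambda$. For $z\in\Lambda$, write $\Pi_Ez=\sum_jv_j$, where $\gamma\gamma^Tv_j=t_jv_j$ and $t_j>0$. Let $f$ be a polynomial vanishing on $\Lambda$. Since $\gamma\gamma^T\in\Gamma$, we have $f(\sum_jt_j^nv_j)=0$ for $n\ge1$. This expression is a linear combination of $n$th powers of distinct positive numbers, so it also vanishes at $n=0$. Thus $\Pi_Ez\in\Lambda$. By irreducibility $\Lambda$ spans $\mathbb R^d$, and hence $\Lambda\cap E\ne\{0\}$.

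Call $(E,Z)$ a *maximal pair* if $E$ is persistent and $Z$ is a linear subspace of largest dimension contained in $\Lambda\cap E$. Then $Z\neq\{0\}$. For almost every $u$ we claim:

1. either $u\perp Z$ or $\Pi_Eu\in Z$;
2. $(P_uE,P_uZ)$ is a maximal pair.

Put $e=\Pi_Eu$, so that $\|e\|<1$. The map $\Pi_EP_u$ preserves $\Lambda\cap E$ and acts on $E$ as the invertible map $I-ee^T$. If $z\in Z$ and $\langle z,e\rangle\ne0$, its iterates are infinitely many distinct points of the affine line $z+\mathbb Re$. That line therefore lies in $\Lambda$. Unless $u\perp Z$, such $z$ are dense in $Z$, so $Z+\mathbb Re\subset\Lambda\cap E$. Maximality gives (1). For (2), note that $\Pi_E$ is injective on $P_uE$ and maps $\Lambda\cap P_uE$ into $\Lambda\cap E$.

Suppose that some maximal pair has $Z\ne E$, and fix $0\ne y\in E\cap Z^\perp$. Let $V$ be the sum of the spaces $Z'$ over all maximal pairs $(E',Z')$ with $y\in E'\cap Z'^\perp$. For each such pair and almost every $u$ there are two cases. If $u\perp Z'$, then $P_uZ'=Z'$. Otherwise (1) gives $u\perp y$, so $y\in P_uE'\cap(P_uZ')^\perp$, and (2) gives $P_uZ'\subset V$.

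Finitely many of the $Z'$ span $V$, so $V$ is invariant under almost every $P_u$. Since $\{0\}\ne V\subset y^\perp$, this contradicts irreducibility. □

The next two proofs adapt the maximum principle and the martingale argument of Furstenberg and of Guivarc'h and Raugi; see [7].

**Lemma 3.4.** *For $\pi$-almost every $E$, one has $h(y)=0$ for all nonzero $y\in E$. Consequently,*

$$\forall z\neq0,\qquad\Pr[\Omega_z]=1-h(z)\ge3\kappa. \tag{3.3}$$

*Proof.* For $1\le k\le r$, let $\alpha_k(E)$ be the maximum of $h(S)$ over the $k$-dimensional subspaces $S\subset E$. Since $h$ is upper semicontinuous, the maximum is attained and is measurable in $E$. We have $\alpha_r=0$ almost everywhere, because $E_\infty^\perp=\ker A_n$ for large $n$, and $\eta(\ker A_n)=0$ almost surely.

Suppose that $\pi\{\alpha_1>0\}>0$, and let $k<r$ be largest with $\pi\{\alpha_k>0\}>0$. Whenever $\alpha_k(E)>0=\alpha_{k+1}(E)$, there are only finitely many maximizers. Indeed, the sets $\{w\perp S\}$ for distinct maximizers have null intersections.

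If $E$ is persistent and $S$ is a maximizer, then (3.2) gives
$$\alpha_k(E)=\mathbb Eh(A_nS)\le\mathbb E\alpha_k(A_nE).$$
The two sides have the same $\pi$-integral. We can therefore fix a persistent $E$ of dimension $r$, and a maximizer $S$, such that $A_nS$ is almost surely a maximizer in $A_nE$ for every $n$.

Let $B$ be an independent copy of $A_n$. For large $n$, with positive probability $\operatorname{Im}B$ has dimension $r$ and satisfies $\alpha_k>0=\alpha_{k+1}$. Since $BA_j$ has the law of $A_{n+j}$, we can fix such a value $b$ of $B$ for which, almost surely and for all $j\ge0$,
$$bA_jE=\operatorname{Im}b\quad\text{and}\quad bA_jS\text{ is a maximizer in }\operatorname{Im}b.$$

Let $F$ be the union of the finitely many maximizers in $\operatorname{Im}b$, and take $0\ne y\in S$. The algebraic cone $\{z:bz\in F\}$ contains each $A_jy$ almost surely, so it contains $\Gamma y$. The smallest algebraic cone containing $\Gamma y$ is $\Gamma$-invariant, and hence contains $E$ by Lemma 3.3. Thus $\operatorname{Im}b=bE\subset F$. This is impossible, since $F$ is a finite union of proper subspaces of $\operatorname{Im}b$.

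This proves the first assertion. By Lemma 3.1 it implies

$$\Pr[A_nz\ne0,\ h(A_nz)>0]\to0. \tag{3.4}$$

So (3.2) gives $h(z)=\lim_n\Pr[A_nz=0]$, and (3.3) follows from (3.1). □

**Lemma 3.5.** *Every subsequential limit in law of $A_n/\|A_n\|$ has the form $G=vf^T$, where $v,f$ are unit vectors and $[v]$ and $[f]$ each have law $\eta$. If $G'$ is an independent copy of $G$, then $G'G\ne0$ almost surely.*

*Proof.* Along a further subsequence, $(A_n/\|A_n\|,\operatorname{Im}A_n^T)$ converges in law to $(G,E)$, where $E\sim\pi$ and $\operatorname{Im}G^T\subset E$. Lemma 3.4 gives $\eta(\ker G)=0$ almost surely.

For a matrix $g$ with $\eta(\ker g)=0$, let $g\eta$ be the image of $\eta$ under $w\mapsto[gw]$. By dominated convergence, $g\mapsto g\eta$ is weakly continuous on this set of matrices.

For continuous $\chi$, the sequence $\int\chi\,d(P_1\cdots P_n\eta)$ is a bounded martingale, so it converges in $L^1$. If $B$ is an independent copy of $A_k$, it follows that
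$$\mathbb E\Big|\int\chi\,d(A_nB\eta)-\int\chi\,d(A_n\eta)\Big|\to0.$$
Stationarity gives $\eta(\ker GB)=0$ almost surely. Passing to the limit, we obtain $GB\eta=G\eta$ almost surely. Likewise $\mathbb E[G\eta]=\eta$.

Fix a value $g$ of $G$ such that $gA_k\eta$ is defined and equals $g\eta$ almost surely for every $k$. Choose a basis $a_1,\dots,a_d$ in $\operatorname{supp}\mu$, and unit vectors $w_i$ orthogonal to all $a_j$ with $j\ne i$. The $w_i$ form a basis. The product $\prod_{j\ne i}P_{a_j}$ fixes $w_i$ and strictly contracts the invariant subspace $w_i^\perp$. Its powers tend to $w_iw_i^T$, which therefore lies in the closure of $\Gamma$.

Fix $i$. By (3.3), (3.4) and Fubini's theorem, some value $b$ of some $A_n^T$ satisfies $h(b^Tw_i)=0$ and $gA_kb\eta=g\eta$ almost surely for every $k$. Hence there are matrices $\gamma_j\to w_iw_i^T$ with $g\gamma_jb\eta=g\eta$. If $gw_i\ne0$, the limit matrix $(gw_i)(b^Tw_i)^T$ has an $\eta$-null kernel, so $g\eta=\delta_{[gw_i]}$.

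Thus all nonzero $gw_i$ are collinear, and $G=vf^T$. The identity $\mathbb E[G\eta]=\eta$ gives $[v]\sim\eta$. Since $G^T$ has the law of $G$, also $[f]\sim\eta$. Finally, $\eta(\ker G')=0$ gives $G'v\neq0$ almost surely. □

## 4. Coupling bounds in the Kaczmarz algorithm

One nearly annihilating step can separate two very close error directions by an arbitrarily large factor. We control this by finding many blocks that are aligned with the products on both sides of them. The use of aligned blocks follows Gouëzel [18] and Péneau [20], and the estimate (4.3) below is a form of the avalanche principle of Goldstein and Schlag [16]. Here a block is aligned with a prescribed vector only with some fixed positive probability, so we select the blocks by a counting argument.

**Lemma 4.1.** *If $\|G\|=1$ and $s_2(G)\le\delta$, then for all matrices $A,B$ of compatible sizes,*
$$\|AGB\|\ge\|AG\|\,\|GB\|-3\delta\|A\|\,\|B\|.$$

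*Proof.* Assume $\|A\|=\|B\|=1$, and choose unit vectors $v,f$ with $\|G-vf^T\|\le\delta$. The numbers $\|AG\|$, $\|GB\|$, $\|AGB\|$ are within $\delta$ of $\|Av\|$, $\|B^Tf\|$, $\|Av\|\|B^Tf\|$, respectively. All six numbers are at most $1$. □

Given an integer $m$, let $G_j$ be the product $P_{jm}\cdots P_{(j-1)m+1}$ divided by its norm. Given $0<\epsilon<1$, put $\delta=\epsilon^4/12$ and write
$$G\triangleright B\quad\text{if}\quad s_2(G)\le\delta\ \text{ and }\ \|GB\|\ge\epsilon\|B\|.$$

**Lemma 4.2.** *One can choose $m,\epsilon,C,c$ so that the following holds for every matrix $B$ with $d$ rows and every set $J$ of $N$ consecutive positive integers. With probability at least $1-Ce^{-cN}$, the relation $G_j\triangleright G_{j-1}\cdots G_1B$ fails for at most $N/20$ indices $j\in J$.*

*Proof.* Choose $q$ with $(1-\kappa)^q\le1/200$. Fix a subsequential limit $G$ as in Lemma 3.5, and choose $\epsilon<\sqrt\kappa$ with $\Pr[\|G'G\|\le2\epsilon]<1/(200q)$. For a large $m$ in the subsequence, we have $\mathbb E\|G_1z\|^2\ge2\kappa$ for all unit $z$, and

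$$\Pr\big[s_2(G_1)>\delta\ \text{ or }\ s_2(G_2)>\delta\ \text{ or }\ \|G_2G_1\|\le2\epsilon\big]<\frac1{200q}. \tag{4.1}$$

The first property implies $\Pr[\|G_1z\|\ge\epsilon]\ge\kappa$.

Put $B_j=G_j\cdots G_1B$. With probability at least $99/100$, some $j\le q$ has $\|B_j\|\ge\epsilon\|B_{j-1}\|$, and no pair $(G_i,G_{i+1})$ with $i\le q$ has a defect listed in (4.1). Lemma 4.1 then gives
$$\|B_{j+1}\|\ge2\epsilon\|B_j\|-3\delta\|B_{j-1}\|\ge\epsilon\|B_j\|.$$
Iterating yields $G_{q+1}\triangleright B_q$.

Since $B$ was arbitrary, failure at an index $j>q$ has conditional probability at most $1/100$ given $G_1,\dots,G_{j-q-1}$. Apply the Azuma–Hoeffding inequality in each residue class modulo $q+1$. □

From now on, $\beta_n$ denotes a sequence of the form $Ce^{-c\sqrt n}$, where $C\geq1$ and $c>0$ depend only on $\mu$.

**Theorem 4.3.** *For all nonzero $z,z'$ and all $n\ge1$,*

$$\Pr\Big[\Omega_z\cap\Omega_{z'}\cap\Big\{\sum_{k\ge n}\big(|X_k(z)-X_k(z')|+\operatorname{dist}([A_kz],[A_kz'])\big)>\beta_n\Big\}\Big]\le\beta_n. \tag{4.2}$$

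*Proof.* By a union bound it suffices to treat the single term $k=n$, with $n$ large. Let $N$ be the largest integer with $mN^2\le n-1$. Split $\{1,\dots,N^2\}$ into consecutive intervals $J_1,\dots,J_N$ of length $N$.

For $a<b$ put $M_{a,b}=G_{b-1}\cdots G_{a+1}$. Say that $a\in J_i$ and $b\in J_{i+1}$ are *linked* if
$$G_b\triangleright M_{a,b}G_a\qquad\text{and}\qquad G_a^T\triangleright M_{a,b}^T.$$
Call $a\in J_1$ an *entrance* if $G_a\triangleright G_{a-1}\cdots G_1y$ for both $y=z$ and $y=z'$. Call $b\in J_N$ an *exit* if $G_b^T\triangleright(P_l\cdots P_{mb+1})^T$ for both $l=n-1$ and $l=n$.

The transposed blocks, read backwards, are again i.i.d. with the law of $G_1$. Apply Lemma 4.2 forwards from each $a$, backwards from each $b$, and to the entrance and exit conditions. For exits, first condition on the projections after time $mN^2$. Outside an event of probability $CN^2e^{-cN}$:

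- each $J_i\times J_{i+1}$ has at most $N^2/10$ unlinked pairs;
- there are at least $9N/10$ entrances and at least $9N/10$ exits.

If at least $N/2$ points of $J_i$ can be reached from an entrance along links, then at most $N/5$ points of $J_{i+1}$ cannot. By induction there is a linked chain $k_1,\dots,k_N$ from an entrance to an exit.

We now work on $\Omega_z\cap\Omega_{z'}$. Let $M_i$, $Q_l$ and $\tilde y$ be the norm-one multiples of $M_{k_i,k_{i+1}}$, $P_l\cdots P_{mk_N+1}$ and $G_{k_1-1}\cdots G_1y$, respectively. Put
$$H=G_{k_N}M_{N-1}G_{k_{N-1}}\cdots M_1G_{k_1}.$$
Then $A_ly$ equals $Q_lH\tilde y$ times a scalar depending only on $l$ and a scalar depending only on $y$.

Set $\theta=\epsilon^2/2$, so that $3\delta=\theta^2$. Let $t_0,\dots,t_{N+1}$ be the norms of
$$\tilde y,\quad G_{k_1}\tilde y,\quad G_{k_2}M_1G_{k_1}\tilde y,\quad\dots,\quad H\tilde y,\quad Q_lH\tilde y.$$
We have $t_0=1$ and $t_1\ge\theta$. Also $\|G_{k_{i+1}}M_iG_{k_i}\|\ge2\theta$ and $\|Q_lG_{k_N}\|\ge2\theta$. Lemma 4.1 gives $t_{i+1}\ge2\theta t_i-\theta^2t_{i-1}$, and hence $t_{i+1}\ge\theta t_i$ by induction. The quantity $s_1s_2$ is submultiplicative, so $s_1(H)s_2(H)\le\delta^N$. Since $s_1(H)\ge\theta^N$,

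$$s_2(H)\le(\theta/3)^N\le\theta^{-1}3^{-N}\|Q_lH\tilde y\|. \tag{4.3}$$

Let $v,f$ be the leading left and right singular vectors of $H$. By (4.3), the vector $Q_lH\tilde y$ equals $s_1(H)\langle f,\tilde y\rangle Q_lv$ up to a relative error $O(3^{-N})$. Therefore $\operatorname{dist}([A_nz],[A_nz'])=O(3^{-N})$ and
$$\frac{\|A_nz\|\,\|A_{n-1}z'\|}{\|A_{n-1}z\|\,\|A_nz'\|}=1+O(3^{-N}).$$
Since $N\ge c\sqrt n$, the proof is complete. □

Take $W_0\sim\eta$ independent of $\{u_n\}$, and define
$$W_n=[A_nW_0],\qquad X_n=X_n(W_0),\qquad S_n=\sum_{k=1}^nX_k,\qquad\mathcal F_n=\sigma(W_0,u_1,\dots,u_n).$$
Each $X_n$ has the law of $\log\xi$.

**Corollary 4.4.** *The stationary law is unique, and the sequence $(W_{n-1},u_n)$ is stationary and ergodic. Let $\ell\ge1$, and let $V=g(X_{j+\ell},\dots,X_n)\in L^2$, where $g$ is $L$-Lipschitz for the $\ell^1$ norm. Then*

$$\|\mathbb E[V\mid\mathcal F_j]-\mathbb EV\|_2\le\beta_\ell(L+\|V\|_2). \tag{4.4}$$

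*In particular, every $\mathcal F_j$-measurable $U\in L^2$ satisfies*

$$|\operatorname{Cov}(U,V)|\le\beta_\ell\|U\|_2(L+\|V\|_2). \tag{4.5}$$

*Proof.* Two chains started from stationary laws and driven by the same $\{u_n\}$ survive almost surely, and their distance tends to zero by (4.2). This gives uniqueness. A stationary Markov chain with a unique stationary law is ergodic.

Form $V'$ by replacing $W_j$ with an independent sample from $\eta$, keeping $u_{j+1},u_{j+2},\dots$. Then $V'$ has the law of $V$ and is independent of $\mathcal F_j$. By (4.2), we have $\Pr[|V-V'|>L\beta_\ell\mid\mathcal F_j]\le\beta_\ell$. The Cauchy–Schwarz inequality gives
$$|\mathbb E[V-V'\mid\mathcal F_j]|\le L\beta_\ell+\beta_\ell^{1/2}\,\mathbb E[(V-V')^2\mid\mathcal F_j]^{1/2}.$$
Take $L^2$ norms and adjust the constants. □

## 5. Almost sure convergence for irreducible random measurements

Put $\lambda=\mathbb E\log\xi$. Since $\operatorname{supp}\mu$ spans $\mathbb R^d$, we have $-\infty\le\lambda<0$. The ergodic theorem, with truncation if $\lambda=-\infty$, gives

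$$S_n/n\to\lambda,\qquad\text{almost surely.} \tag{5.1}$$

We use two classical results. If $\{D_k\}$ are stationary ergodic martingale differences with variance $\sigma^2\in(0,\infty)$, then $\sum_{k\le n}D_k/\sqrt{n\sigma^2}$ converges in law to $N(0,1)$ [6], and $\sum_{k\le n}D_k/\sqrt{2\sigma^2n\log\log n}$ has upper limit $1$ almost surely [22]. The reduction to martingales below is that of Gordin and Lifšic [17]. Formula (5.2) is modeled on the work of Benoist and Quint [4] on invertible matrices.

**Lemma 5.1.** *Suppose that $\mathbb E(\log\xi)^2<\infty$. Then, with $W,u$ as in (2.1),*

$$\sigma^2=\operatorname{Var}\left(\int\log\frac{\langle P_uW,f\rangle^2}{\langle W,f\rangle^2}\,d\eta(f)\right) \tag{5.2}$$

*is well defined, finite and positive. Moreover, $(S_n-n\lambda)/\sqrt{n\sigma^2}$ converges in law to $N(0,1)$, and*
$$\limsup_{n\to\infty}\frac{S_n-n\lambda}{\sqrt{2\sigma^2n\log\log n}}=1,\qquad\textit{almost surely.}$$

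*Proof.* By (4.4), the series $\psi(w)=\sum_{k\ge1}(\mathbb EX_k(w)-\lambda)$ converges in $L^2(\eta)$ and almost everywhere. The variables
$$D_k=X_k-\lambda+\psi(W_k)-\psi(W_{k-1})$$
are stationary ergodic martingale differences in $L^2$, and

$$S_n-n\lambda=\sum_{k=1}^nD_k+\psi(W_0)-\psi(W_n). \tag{5.3}$$

The Borel–Cantelli lemma gives $\psi(W_n)=o(\sqrt n)$ almost surely. It remains to show that $\mathbb ED_1^2$ equals (5.2) and is positive.

For $\eta$-almost every $w$ we have $\Pr[\Omega_w]=1$, $h(w)=0$, and $\sum_k\beta_k^{1/2}\|X_k(w)\|_2<\infty$. For two such directions $w,w'$, inequality (4.2) gives
$$\mathbb E|X_k(w)-X_k(w')|\le\beta_k+\beta_k^{1/2}\big(\|X_k(w)\|_2+\|X_k(w')\|_2\big).$$
This is summable, so $\Delta_n(w,w')=\log(\|A_nw\|^2/\|A_nw'\|^2)$ converges almost surely and in $L^1$. By Lemma 3.5, its limit has the law of $\log(\langle w,f\rangle^2/\langle w',f\rangle^2)$ with $f\sim\eta$. Taking means gives, for $w,w'$ in a set of full measure,
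$$\psi(w)-\psi(w')=\int\log\frac{\langle w,f\rangle^2}{\langle w',f\rangle^2}\,d\eta(f).$$
With $w=W_1$ and $w'=W_0$, this identifies $D_1+\lambda$ with the integral in (5.2).

Suppose that $\sigma=0$. Run a second chain $W_n'$ with the same $\{u_n\}$, from an independent $W_0'\sim\eta$. Both $W_n$ and $W'_n$ have law $\eta$, and their distance tends to zero. Approximating $\psi$ in $L^1(\eta)$ by continuous functions shows that $\psi(W_n)-\psi(W_n')\to0$ in probability. By (5.3), $\Delta_n(W_0,W_0')\to\psi(W_0)-\psi(W_0')$.

Thus the limit of $\Delta_n(w,w')$ is nonrandom for almost every pair $w,w'\in\operatorname{supp}\eta$. For such a pair there is $t>0$ with $\langle w,f\rangle^2=t\langle w',f\rangle^2$ for all $f\in\operatorname{supp}\eta$. Taking $f=w$ and $f=w'$ gives $\langle w,w'\rangle^4=1$. So $\eta$ is a point mass, which contradicts (3.1). □

**Lemma 5.2.** *If $(S_n-a_n)/\sqrt n$ is tight for some real sequence $\{a_n\}$, then $\mathbb E(\log\xi)^2<\infty$.*

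*Proof. Step 1: the centering.* Since $S_{2n}-S_n$ has the law of $S_n$, tightness gives $|a_{2n}-2a_n|\le C\sqrt n$. Hence, as $j\to\infty$, the ratio $a_{2^jn}/(2^jn)$ converges to a finite limit within $C/\sqrt n$ of $a_n/n$. By (5.1), this limit is $\lambda$. So $\lambda$ is finite and $T_n/\sqrt n$ is tight, where $T_n=S_n-n\lambda$.

*Step 2: a tail bound.* We show that

$$\sup_{b>0}\,b^2\Pr[|X_1|>b]<\infty. \tag{5.4}$$

Put $I_k=\min\{1,(|X_k|/b-1)^+\}$ and $p=\mathbb EI_1$. If (5.4) fails, then $pb^2\to\infty$ along some sequence $b\to\infty$. Along it, set
$$n=\lceil1/p\rceil=o(b^2),\qquad\ell=\lfloor b/(8|\lambda|)\rfloor,\qquad Q=\sum_{k=1}^nI_k.$$
Then $1\le\mathbb EQ\le2$. By (4.5), $\operatorname{Var}Q\le Cn\sqrt p\,(b^{-1}+\sqrt p)\le C$.

Let $T_k^-$ and $T_k^+$ be the sums of $X_i-\lambda$ over $1\le i\le k-\ell$ and $k+\ell\le i\le n$, respectively. Since every $X_i\le0$, the event $I_k>0$ implies
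$$T_n\le T_k^-+T_k^++2\ell|\lambda|-b\le T_k^-+T_k^+-3b/4.$$
With $g(t)=\min\{1,4|t|/b\}$, it follows that
$$I_k\le I_k\big(g(T_k^-)+g(T_k^+)+g(T_n)\big).$$
Step 1 gives $\tau:=\max_{j\le n}\mathbb Eg(T_j)\to0$. For $b\ge4$, stationarity and (4.5) give $\mathbb E[I_kg(T_k^\pm)]\le p\tau+2\beta_\ell$. Summing over $k$,
$$1\le\mathbb EQ\le2np\tau+4n\beta_\ell+\|Q\|_2\,\tau^{1/2}\longrightarrow0.$$
This contradiction proves (5.4).

*Step 3: the second moment.* Suppose that $\mathbb EX_1^2=\infty$. Fix $K\ge1$ and put
$$b=K\sqrt n,\qquad Y_k=\max\{X_k,-b\},\qquad v=\mathbb EY_1^2,\qquad\bar Y_k=Y_k-\mathbb EY_k,\qquad Z=\sum_{k=1}^n\bar Y_k.$$
Then $v\to\infty$ as $n\to\infty$, and we assume $v\ge K^2$.

By (4.5), $|\mathbb E\bar Y_1\bar Y_{1+\ell}|\le2\beta_\ell v$. Since $Y_1Y_{1+\ell}\ge0$, we also have $\mathbb E\bar Y_1\bar Y_{1+\ell}\ge-\lambda^2$. Choose $\ell_0$ with $\sum_{\ell>\ell_0}\beta_\ell\le1/8$. For large $n$,
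$$\mathbb EZ^2\ge n\big(v-(2\ell_0+1)\lambda^2-v/2\big)\ge nv/4.$$

For the fourth moment we split at the largest gap, as in [10]. Let $i_1\le i_2\le i_3\le i_4$ have largest consecutive gap $\ell$. A product of $t\le3$ of the $\bar Y_i$ has $L^2$ norm at most $b^{t-1}\sqrt v$ and Lipschitz constant at most $3b^{t-1}$. By (4.5), the covariance of the products on the two sides of the gap is at most $4\beta_\ell b^2v$ in absolute value. If $\ell=0$, we use $\mathbb E\bar Y_1^4\le b^2v$ instead. The product of the two means vanishes unless the split is in the middle, in which case its absolute value is at most $4\beta_{i_2-i_1}\beta_{i_4-i_3}v^2$. There are at most $3n(\ell+1)^2$ quadruples with largest gap $\ell$. Hence
$$\mathbb EZ^4\le C(nb^2v+n^2v^2)\le2Cn^2v^2,$$
with $C$ independent of $K$.

Let $(Z',S_n')$ be an independent copy of $(Z,S_n)$. For large $n$, the Paley–Zygmund inequality gives $\Pr[|Z-Z'|\ge\sqrt{nv}/2]\ge c_0$, with $c_0>0$ independent of $K$. By (5.4), $\Pr[Z-Z'\ne S_n-S_n']\le C/K^2$. Choose $K$ so that this is at most $c_0/2$. Then
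$$\Pr\big[|S_n-S_n'|\ge\sqrt{nv}/2\big]\ge c_0/2$$
for all large $n$. Since $v\to\infty$, this contradicts tightness. □

**Theorem 5.3.** *Let $d\ge2$, and let $\{\varphi_n/\|\varphi_n\|\}_{n=1}^\infty$ be i.i.d. with an irreducible, nonterminating law $\mu$. Let $\eta$ be its unique stationary law, let $\xi$ be as in (2.1), and put*
$$R=\exp(-\mathbb E\log\xi)\in(1,\infty].$$
*Fix any $x_0\ne x$, and let $\Omega$ be the event that $x_n\ne x$ for all $n$.*

*(a) One has $\Pr[\Omega]=\eta\{w:\langle w,x-x_0\rangle\ne0\}$. This probability is bounded below by a positive constant depending only on $\mu$, and it equals $1$ for Lebesgue almost every $x_0$. Moreover,*

$$\lim_{n\to\infty}\|x-x_n\|^{2/n}=R^{-1},\qquad\textit{almost surely on }\Omega. \tag{5.5}$$

*(b) If $\mathbb E(\log\xi)^2<\infty$, then the constant $\sigma^2$ in (5.2) lies in $(0,\infty)$, and for every $t\in\mathbb R$,*

$$\lim_{n\to\infty}\Pr\Big[R^n\|x-x_n\|^2\ge\|x-x_0\|^2e^{t\sqrt{n\sigma^2}}\ \Big|\ \Omega\Big]=\frac1{\sqrt{2\pi}}\int_t^\infty e^{-s^2/2}\,ds. \tag{5.6}$$

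*Furthermore,*

$$\limsup_{n\to\infty}\big(R^n\|x-x_n\|^2\big)^{1/\sqrt{2\sigma^2n\log\log n}}=e,\qquad\textit{almost surely on }\Omega. \tag{5.7}$$

*(c) If $\mathbb E(\log\xi)^2=\infty$, then there is no real sequence $\{a_n\}$ for which $(\log\|x-x_n\|^2-a_n)/\sqrt n$ is tight under $\Pr[\,\cdot\mid\Omega]$.*

*The constants $R$ and $\sigma$ do not depend on $x$ or $x_0$.*

*Proof.* We have $\Omega=\Omega_{z_0}$. The statements about $\Pr[\Omega]$ follow from (3.3) and Fubini's theorem.

Put $L_n=\log(\|z_n\|^2/\|z_0\|^2)=\sum_{k\le n}X_k(z_0)$. By Theorem 4.3,

$$L_n-S_n\ \text{ converges to a finite limit, almost surely on }\Omega. \tag{5.8}$$

Thus (5.5) follows from (5.1), and (5.7) follows from Lemma 5.1.

Next we claim that, for every real sequence $\{a_n\}$ and every bounded Lipschitz function $g$,

$$\mathbb E\Big[g\Big(\frac{L_n-a_n}{\sqrt n}\Big)\,\Big|\,\Omega\Big]-\mathbb E\,g\Big(\frac{S_n-a_n}{\sqrt n}\Big)\longrightarrow0. \tag{5.9}$$

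Put $V_n=g((S_n-a_n)/\sqrt n)$. By (5.8), it suffices to prove that $\operatorname{Cov}(\mathbf 1_\Omega,V_n)\to0$. For fixed $k$, replacing $S_n$ by $S_n-S_{2k}$ changes $V_n$ by $o(1)$ in $L^1$. Hence (4.5) gives
$$\limsup_{n\to\infty}|\operatorname{Cov}(\mathbf 1_{\{z_k\ne0\}},V_n)|\le C_g\beta_k.$$
The events $\{z_k\ne0\}$ decrease to $\Omega$, so letting $k\to\infty$ proves (5.9).

Now (5.6) follows from (5.9) and Lemma 5.1. Finally, (5.9) with $g(t)=\min\{1,|t|/K\}$ shows that conditional tightness of $(L_n-a_n)/\sqrt n$ implies tightness of $(S_n-a_n)/\sqrt n$. Lemma 5.2 then gives (c). □

The almost sure limit exists for reducible laws as well. Given any $\mu$, put $V_0=(\operatorname{span}\operatorname{supp}\mu)^\perp$. Repeated splitting gives an orthogonal decomposition $V_0^\perp=V_1\oplus\dots\oplus V_J$ such that $p_j=\mu(V_j)>0$, $\sum_jp_j=1$, and each conditional law $\mu(\cdot\mid V_j)$ is irreducible in $V_j$. Put $\rho_j=0$ if this law is terminating, which includes the case $\dim V_j=1$. Otherwise put $\rho_j=R_j^{-p_j}$, where $R_j$ is its constant from Theorem 5.3. Put $\rho_0=1$.

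**Corollary 5.4.** *For every law $\mu$ and every $x_0$, almost surely,*
$$\lim_{n\to\infty}\|x-x_n\|^{2/n}=\max\{\rho_j:\text{the component of }x-x_n\text{ in }V_j\text{ never vanishes}\},$$
*where the maximum of the empty set is $0$.*

*Proof.* The component in $V_0$ is constant. For $j\geq1$, the component in $V_j$ changes only when $u_n\in V_j$. These vectors form an i.i.d. sequence with law $\mu(\cdot\mid V_j)$, and they occur with asymptotic frequency $p_j$. Apply (5.5) to each nonterminating component. □

**Example 5.5.** For uniform $\mu$, the integral in (5.2) equals $\log\xi$ by rotation invariance. So Theorem 5.3 contains [8, Theorem 5.3].

In general, $\log R^{-1}$ is the $\eta$-average of the function whose supremum is $\log\rho$ in (1.3). Hence $R^{-1}\le\rho$, and the ratio can be arbitrarily small. For two equally likely directions in $\mathbb R^2$ at an angle $\vartheta\in(0,\pi/2)$, Example 2.3 gives
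$$R^{-1}=\cos\vartheta,\qquad\text{whereas}\qquad\rho=\max_t|\sin t\,\sin(t-\vartheta)|=\frac{1+\cos\vartheta}2.$$

## 6. The moment condition and finite linear systems

The condition in Theorem 5.3(b) can often be checked without knowing $\eta$.

**Theorem 6.1.** *Let $\mu$ be irreducible. Each of the following implies that $\mu$ is nonterminating and that $\mathbb E(\log\xi)^2<\infty$, so that (5.5), (5.6) and (5.7) hold.*

*(i) $\sup_{\|w\|=1}\mathbb E\big(\log(1-\langle w,u\rangle^2)\big)^2<\infty$.*

*(ii) $\mathbb E(\log|\langle u,u'\rangle|)^2<\infty$.*

*(iii) The $\varphi_n$ are sampled, with arbitrary positive probabilities, from finitely many vectors with real algebraic entries, and $\mu$ is nonterminating.*

*Proof.* Under (i), $P_uw\ne0$ almost surely for each unit vector $w$, so $\mu$ is nonterminating. Now integrate with respect to $\eta$.

Under (ii), Bessel's inequality gives $\|P_uw\|^2\ge\langle u,u'\rangle^2>0$ for every unit vector $w\perp u'$. Since $z_n\perp u_n$, a nonzero $z_1$ almost surely survives. Since $W_1\perp u_1$, we also have $|X_2|\le|\log\langle u_1,u_2\rangle^2|$.

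Under (iii) we use Liouville's argument. The entries of the finitely many $P_u$ lie in a number field of some degree $k$. Choose a positive integer $D$ such that each $DP_u$ has algebraic integer entries. Every entry of $D^nA_n$ is then an algebraic integer whose conjugates have modulus at most $C^n$. A nonzero entry has field norm of modulus at least $1$, and therefore has modulus at least $C^{-(k-1)n}$.

It follows that, on $\Omega_{e_i}$, the coordinate vector $e_i$ satisfies
$$|X_n(e_i)|\le-\log\|A_ne_i\|^2\le C'n.$$
Since $\mu$ is nonterminating, almost surely at least one $\Omega_{e_i}$ occurs. Theorem 4.3 gives $\Pr[|X_n|>C'n+\beta_n]\le d\beta_n$. Since $X_n$ has the law of $\log\xi$, all moments of $\log\xi$ are finite. □

Condition (ii) covers every full rank finite system with no two rows orthogonal. By (iii), on an irreducible system with rational coefficients the algorithm of [23] either terminates almost surely or obeys all three limit laws. This dichotomy is false for real coefficients. The category argument below is analogous to one used for singular $2\times2$ cocycles in [11].

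**Theorem 6.2.** *For $t>0$, sample $\varphi_n$ uniformly from the rows $a_1,\dots,a_4$ of*
$$\begin{pmatrix}1+t&t&t\\ t&1+t&t\\ t&t&1+t\\ 0&1&-1\end{pmatrix}.$$
*For all $t$ in a dense $G_\delta$ subset of $(0,\infty)$, the law $\mu$ is irreducible and nonterminating, and $R=\infty$. For these $t$ and Lebesgue almost every $x_0$, almost surely $x_n\ne x$ for all $n$, and yet $\|x-x_n\|^{1/n}\to0$.*

*Proof.* The first three rows form a basis. The cosine of the angle between any two of them is
$$s=\frac{2t+3t^2}{1+2t+3t^2}\in(0,1),$$
so $\mu$ is irreducible.

Let $Q_i$ be the orthogonal projection onto $a_i^\perp$. The entries of any product of the $Q_i$ are rational functions of $t$ over $\mathbb Q$, with no real poles. At $t=-1/3$ every such product fixes $(1,1,1)$. Hence no product vanishes identically, and $\mu$ is nonterminating for every transcendental $t$.

We next show that the terminating parameters are dense. Let $\gamma=Q_1Q_3Q_2$. Direct expansion gives $\operatorname{tr}\gamma=3s^2-s^3$. Since $\operatorname{adj}P_u=uu^T$, we also have $\operatorname{tr}\operatorname{adj}\gamma=s^3$. So the restriction of $\gamma$ to the plane $a_1^\perp$ has eigenvalues $s^{3/2}e^{\pm i\vartheta}$, where
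$$2\cos\vartheta=\sqrt s\,(3-s)\in(0,2).$$
The angle $\vartheta\in(0,\pi/2)$ is continuous and strictly monotone in $t$.

Since $a_1\perp a_4$, we have $Q_4Q_1=ww^T$ for a unit vector $w\in a_1^\perp$ depending continuously on $t$. When $n\vartheta=j\pi$ with $j\in\mathbb Z$,
$$\langle w,\gamma^nw\rangle=(-1)^js^{3n/2}.$$
On any interval of parameters this function therefore changes sign once $n$ is large. At a zero of it, $Q_4Q_1\gamma^nQ_4Q_1=0$, so the parameter is terminating.

For $K\in\mathbb N$, let $O_K$ be the set of $t$ such that $\mathbb E\log\|A_n\|^2<-Kn$ for some $n$. This set is open and contains all terminating parameters, so it is dense. By Baire's theorem, the transcendental points of $\bigcap_KO_K$ form a dense $G_\delta$ set. At each such point,
$$n\lambda=\mathbb ES_n\le\mathbb E\log\|A_n\|^2\qquad\text{for all }n,$$
and so $\lambda=-\infty$. Theorem 5.3(a) completes the proof. □
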